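\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dd}{\mathsf d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Rate for Sharp Bounds on Average Effects\\ in Panel Logit Models with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how fast the sharp identified set for an average effect can be estimated in fixed effects panel logit models with continuous covariates. We consider models with a scalar individual effect, a rank condition on the likelihood, and structural parameters that are known or strongly identified. These include the static model and the first-order dynamic model with nonzero state dependence, each with three or more periods. The covariates have a density on $[0,1]^d$ that is bounded above and below, and the choice probabilities are $s$-H\"older and bounded away from zero. For every smooth average effect there are two possibilities. Either the effect is always point-identified and can be estimated at rate $n^{-1/2}$, or the minimax rate for its identified set is exactly
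\[
(\log n/n)^{s/(2s+d)}\,(\log n)^{-2}.
\]
The same rate governs the excess length of uniformly valid confidence intervals. The difficulty comes from covariate values at which the individual effect has nearly few support points. Under a margin condition with exponent $\nu\in(0,1)$ on such values, root-$n$ estimation is possible if $\nu s>d/2$ and impossible if $\nu s<d/2$.
\end{abstract}

\section{Introduction}

In short panels, logit models with fixed effects often identify their slope coefficients but only bound the average effects that researchers want to report. The sharp bounds are now well understood at the population level. Dobronyi, Gu, Kim and Russell (2026, DGKR hereafter) show that, in a large class of static and dynamic logit models, they solve a truncated moment problem at each value of the covariates. Davezies, D'Haultf{\oe}uille and Laage (2021, DDL hereafter) obtain them in closed form for the static model. With continuous covariates there is a continuum of these moment problems, and none of their inputs is observed. How much of the sharp information can a sample recover?

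This paper gives the answer up to a constant factor. Let $d$ be the number of continuous covariates, counted over all periods, and let $s$ be the H\"older smoothness of the choice probabilities. Under the conditions of Section~\ref{sec:assumptions}, every smooth average effect that is not always point-identified has an identified set whose minimax estimation rate is
\begin{equation}\label{eq:rate}
\rho_n=\left(\frac{\log n}{n}\right)^{\frac{s}{2s+d}}\frac{1}{(\log n)^2}.
\end{equation}
The conditions cover the static and AR(1) logit models with $T\geq3$. They require the structural parameters to be known or strongly identified, and the likelihood to satisfy a rank condition that excludes zero state dependence in the AR(1) model.

Although the sharp bounds are averages over the covariates, averaging gains only a power of $\log n$ over the rate for estimating the entire choice probability function. No finite amount of smoothness restores the parametric rate. The conclusion applies to every estimator and, through excess length, to every uniformly valid confidence interval. The hard cases are familiar ones: they lie arbitrarily close to the model without heterogeneity, and to finite mixtures with few types. We also find the threshold at which a restriction on such cases restores the parametric rate.

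Two ideas give the exact logarithmic factor. The first concerns the moment problem. We show that its value function can be approximated on any ball of radius $\delta$ by a polynomial of degree $K$ with error $O(\delta/K^2)$, uniformly up to the singular boundary of the moment space. Lipschitz continuity alone would give $\delta/K$. The second idea is a way to estimate this polynomial with negligible bias, by combining regressions at many resolutions. It requires neither knowledge nor smoothness of the covariate density.

The closest earlier results are those of DGKR and DDL. DGKR prove consistency of a set estimator and validity of a confidence set under an undersmoothing condition on their sieve, and do not study optimal rates. DDL obtain root-$n$ asymptotics for the sharp bounds in the static model at a fixed distribution, under smoothness conditions and a restriction on the number of support points of the individual effect. Our lower bound shows that the rate cannot be uniform once such restrictions are dropped. DDL and Pakel and Weidner (2023) also propose outer bounds that can be estimated at rate $n^{-1/2}$. Our result shows that, without further restrictions, giving up sharpness is necessary for that rate. Other approaches to sharp bounds include Honor\'e and Tamer (2006), Chernozhukov, Fern\'andez-Val, Hahn and Newey (2013), and Botosaru, Loh and Muris (2026). Aguirregabiria and Carro (2024) and Dano (2023) give effects that are point-identified.

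The link between polynomial approximation and nonsmooth functionals, including lower bounds from priors with matching moments, is due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). For the $L_1$ norm on a H\"older class, the upper and lower bounds of Lepski et al.\ differ by a power of $\log n$. Han, Jiao and Mukherjee (2020) obtain matching bounds on Nikolskii--Besov classes. Our multiresolution step closes the corresponding gap for the present problem on H\"older classes. It is similar in spirit to the truncation of higher-order influence functions in Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). The simpler estimator that we use under the margin condition follows the dual approach of Ji, Lei and Spector (2023) and Semenova (2023).

Section~\ref{sec:method} states the assumptions and works through an example. Section~\ref{sec:general} presents the general results, Section~\ref{sec:estimation} treats estimation and inference, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

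\section{Methodology}\label{sec:method}

\subsection{Main Assumptions and Examples}\label{sec:assumptions}

We observe $n$ i.i.d.\ copies of $(Y,W)$. The choice history $Y$ takes finitely many values, and $e_Y$ is its indicator vector. The conditioning variables are $W=(Z,X)\in\mathcal W=\mathcal Z\times[0,1]^d$, where $d\geq1$, the set $\mathcal Z$ is finite, and $Z$ contains any initial conditions. Let $\Lambda$ be the logistic distribution function. We represent the individual effect $\alpha$ by $u=\Lambda(\alpha)\in[0,1]$ and leave its conditional distribution $Q_w$ unrestricted.\footnote{Allowing $\alpha=\pm\infty$ makes the identified set closed. Our lower bounds use only real-valued $\alpha$.} The parameter of interest is
\[
\Psi=E[\psi(W,u,\theta)]
\]
for a known function $\psi$, where the structural parameter $\theta$ lies in a compact set $\Theta$.

\begin{assumption}\label{as:model}
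For some integer $S\geq3$,
\[
E[e_Y\mid W=w,u]=\frac{G(w,\theta)\,(1,u,\dots,u^S)^\top}{D(w,u,\theta)} .
\]
The matrix $G$ has full column rank on $\mathcal W\times\Theta$, and $D>0$. The functions $G$, $D$ and $\psi$ are infinitely differentiable in $(x,u,\theta)$ on a neighborhood of $[0,1]^{d+1}\times\Theta$.
\end{assumption}

The form of the likelihood is that of Assumption 2.1 in DGKR, with numerator and denominator multiplied by $(1-u)^S$. DGKR accommodate partially identified effects by enlarging the common denominator. We keep $G$ of full rank and let $\psi$ be any smooth function. Write $G^+=(G^\top G)^{-1}G^\top$, $\Pi=GG^+$ and $p(w)=E[e_Y\mid W=w]$.

\begin{definition}
The class $\cP(s,L)$ consists of the distributions generated by the model such that (i) $W$ has a density between $1/L$ and $L$; (ii) every entry of $p$ is at least $1/L$; and (iii) for each $z$, the function $p(z,\cdot)$ has H\"older norm of order $s$ at most $L$.\footnote{That is, the derivatives of order below $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.}
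\end{definition}

\begin{assumption}\label{as:theta}
For every $L$ there is $c>0$ such that, for every $s>0$, every distribution in $\cP(s,L)$ with parameter $\theta$, and every $\theta'\in\Theta$,
\[
\max_{w}\,|(I-\Pi(w,\theta'))\,p(w)|\geq c\,|\theta'-\theta| .
\]
\end{assumption}

This says that the functional differencing restrictions of Bonhomme (2012) identify $\theta$ strongly. It holds trivially when $\theta$ is known.

\begin{example}[Static logit]\label{ex:static}
Let $Y_t=1\{\alpha+X_t^\top\gamma\geq\epsilon_t\}$ for $t=1,\dots,T$, where $T\geq3$, $X=(X_1,\dots,X_T)\in[0,1]^d$, and the $\epsilon_t$ are i.i.d.\ logistic and independent of $(W,\alpha)$. Here $S=T$.
\end{example}

\begin{example}[AR(1) logit]\label{ex:ar}
In the same setting let $Y_t=1\{\alpha+\beta Y_{t-1}+X_t^\top\gamma\geq\epsilon_t\}$, with $Z=Y_0$ and $\beta\neq0$ on $\Theta$. Here $S=2T-1$.
\end{example}

\begin{proposition}\label{prop:examples}
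Examples~\ref{ex:static} and~\ref{ex:ar} satisfy Assumptions~\ref{as:model} and~\ref{as:theta} for every smooth $\psi$.
\end{proposition}

Let $\M_\ell$ be the closed convex cone of moment vectors $(r_0,\dots,r_\ell)$ of finite nonnegative measures on $[0,1]$. For continuous $g$ and $r\in\M_S$, define
\[
\Phi_g(r)=\max\left\{\int g\,d\mu:\ \mu\geq0,\ \int u^j\,d\mu=r_j\text{ for }j=0,\dots,S\right\}.
\]
This function is concave and positively homogeneous. As in DGKR, the data identify the generalized moments $r(w)=G^+(w,\theta)p(w)$, which are the moments of the measure $dQ_w/D$, and nothing else about $Q_w$. Set $g_{w,\theta}=\psi(w,\cdot,\theta)D(w,\cdot,\theta)$. The sharp identified set for $\Psi$ is then $[\Psi^-,\Psi^+]$, where
\begin{equation}\label{eq:bounds}
\Psi^+=E\big[\Phi_{g_{W,\theta}}(r(W))\big],\qquad \Psi^-=-E\big[\Phi_{-g_{W,\theta}}(r(W))\big].
\end{equation}
We measure the error of an estimator by $\mathrm{err}=\max\{|\hat\Psi^+-\Psi^+|,|\hat\Psi^--\Psi^-|\}$, which is the Hausdorff distance for intervals.

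\begin{definition}
The function $\psi$ is \emph{spanned} if $g_{w,\theta}$ is a polynomial of degree at most $S$ for every $(w,\theta)$.
\end{definition}

If $\psi$ is spanned, then $\Psi^-=\Psi^+$. The average effect of the lagged choice in Example~\ref{ex:ar} in a period $t\geq2$ is a case in point. When $\gamma_k\neq0$ somewhere on $\Theta$, the average structural function $\psi=\Lambda(\alpha+\beta y^\star+x^{\star\top}\gamma)$ and the average marginal effect $\psi=\gamma_k\Lambda'(\alpha+\beta y^\star+x_t^\top\gamma)$ are not spanned in either example. At generic $x$, as functions of $e^\alpha$, the first has a pole that the likelihood lacks, and the second has a double pole where the likelihood has a simple one.

\subsection{An Example of the Difficulty: The Static Model with $T=3$}

This subsection is only illustrative. Consider the average marginal effect in period $3$ of Example~\ref{ex:static}, at a covariate value with $x_3^\top\gamma=0$. Then $g_{w,\theta}$ is typically a quartic, so we must bound a fourth moment given the first three. For a distribution with second and third central moments $m_2$ and $m_3$, the smallest possible fourth central moment is $m_2^2+m_3^2/m_2$.

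Start from a point mass at $a$, and move small masses $\xi_1$ and $\xi_2$ to $a+b$ and $a-b$. To first order the bound becomes
\[
b^4\,\frac{(\xi_1-\xi_2)^2}{\xi_1+\xi_2}.
\]
This function is homogeneous of degree one but not linear. It therefore has no linear approximation at the origin, and the usual first-order bias correction is not available.

Now let $\xi$ vary with the covariates at the noise level $\delta=(\log n/n)^{s/(2s+d)}$. The data reveal only the moments of $\xi(X)$ up to an order $K$ proportional to $\log n$. The remaining uncertainty about the bound is the error of its best polynomial approximation of degree $K$. Masses are nonnegative, so the singularity lies at a corner of the domain, where polynomials resolve distances of order $\delta/K^2$. This suggests the rate \eqref{eq:rate}.

\section{General Results}\label{sec:general}

\subsection{The Minimax Rate}

\begin{theorem}\label{thm:main}
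Suppose Assumptions~\ref{as:model} and~\ref{as:theta} hold, and fix $s>0$.
\begin{enumerate}
\item[(i)] If $\psi$ is spanned, then for every $L$ there is an estimator with $\mathrm{err}=O_P(n^{-1/2})$ uniformly over $\cP(s,L)$.
\item[(ii)] For every $L$ there are an estimator and a constant $C$ such that
\[
\sup_{P\in\cP(s,L)}\Pr{}_P(\mathrm{err}>C\rho_n)\to0 .
\]
\item[(iii)] If $\psi$ is not spanned, then for every sufficiently large $L$ there is $c>0$ such that every estimator satisfies
\[
\liminf_{n\to\infty}\sup_{P\in\cP(s,L)}\Pr{}_P(\mathrm{err}\geq c\rho_n)\geq\tfrac12 .
\]
If $S\geq4$, this holds for each endpoint separately.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:local}
The lower bound is local. Take any $\theta^0$ at which some $g_{w,\theta^0}$ is not a polynomial of degree at most $S$, and any distribution $Q^0$ with at most $(S-1)/2$ support points, all in $(0,1)$. Part (iii), for $\mathrm{err}$, remains true if we know that $\theta=\theta^0$, that $W$ is uniform, and that every $Q_w$ is within a given total variation distance of $Q^0$. In the AR(1) model this covers every such mixture with at most $T-1$ types.
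\end{remark}

\subsection{Approximation of the Moment Problem}

Identify polynomials with their coefficient vectors, so that $\ip qr=\int q\,d\mu$ when $\mu$ has moments $r$. Let $\cQ_\ell$ be the set of polynomials of degree at most $\ell$ that are nonnegative on $[0,1]$ and integrate to one there. For $r,r'\in\M_\ell$ define
\[
\dd_\ell(r,r')=\max_{q\in\cQ_\ell}\left|\ip qr^{1/2}-\ip q{r'}^{1/2}\right|.
\]
Distances of this kind were introduced into approximation theory by Dubiner (1995). Our first result says that, in this distance, using the dual solution of a nearby moment problem has a second-order cost, even where $\Phi_g$ is not differentiable.

\begin{proposition}\label{prop:regret}
Let $\|g\|_{C^{2S+4}[0,1]}\leq1$. For each $r\in\M_S$ there is a polynomial $\lambda_r\geq g$ on $[0,1]$, of degree at most $S$, such that $|\lambda_r|\leq C$ and
\[
0\leq\ip{\lambda_r}{r'}-\Phi_g(r')\leq C\,\dd_S(r,r')^2\qquad\text{for all }r'\in\M_S .
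\]
The constant $C$ depends only on $S$. In particular, $\Phi_g$ is $C$-Lipschitz on $\M_S$.
\end{proposition}

\begin{theorem}\label{thm:approx}
Let $\|g\|_{C^{2S+4}[0,1]}\leq1$, $\bar r\in\M_S$, $\delta>0$ and $K\geq1$. There is a polynomial $F$ of degree at most $K$ such that
\[
|F(r)-\Phi_g(r)|\leq C\delta/K^2\qquad\text{for all }r\in\M_S\text{ with }|r-\bar r|\leq\delta .
\]
The coefficients of $\zeta\mapsto\{F(\bar r+\delta\zeta)-F(\bar r)\}/\delta$ have absolute sum at most $C^K$. The constant $C$ depends only on $S$.
\end{theorem}

Theorem~\ref{thm:approx} is used for both the upper and the lower bound in Theorem~\ref{thm:main}.

\subsection{When Is Root-$n$ Estimation Possible?}

Let $\sigma(w)=\min_{q\in\cQ_S}\ip q{r(w)}$. This identified quantity measures the distance from $r(w)$ to the boundary of the moment space. It is zero if $Q_w$ has at most $S/2$ support points, and positive if $Q_w$ has more than $S/2$ support points in $(0,1)$. Let $\cP(s,L,\nu)$ be the subset of $\cP(s,L)$ on which
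\[
P(\sigma(W)\leq t)\leq Lt^\nu\qquad\text{for all }t>0 .
\]

\begin{theorem}\label{thm:margin}
Suppose Assumptions~\ref{as:model} and~\ref{as:theta} hold, and let $s>0$ and $\nu\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $L$ there is an estimator such that, uniformly over $\cP(s,L,\nu)$,
\[
\mathrm{err}=O_P\big(n^{-1/2}+(\log n/n)^{(1+\nu)s/(2s+d)}\big).
\]
\item[(ii)] If $\psi$ is not spanned and $\nu s<d$, then Theorem~\ref{thm:main}(iii) holds on $\cP(s,L,\nu)$ with $\rho_n^{1+\nu}$ in place of $\rho_n$.
\end{enumerate}
Hence, for $\psi$ not spanned and $L$ large, the rate $n^{-1/2}$ is uniformly attainable if $\nu s>d/2$ and unattainable if $\nu s<d/2$.
\end{theorem}

\section{Estimation and Inference}\label{sec:estimation}

\subsection{A Rate-Optimal Estimator}\label{sec:estimator}

We describe $\hat\Psi^+$. Changing the sign of $\psi$ gives $\hat\Psi^-$. Set
\begin{equation}\label{eq:tuning}
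h=\big\lceil(n/\log n)^{1/(2s+d)}\big\rceil^{-1},\qquad\delta=h^s,\qquad K=\lfloor c_0\log n\rfloor,\qquad N=C_1K .
\end{equation}
The small constant $c_0\leq1$, the large integer $C_1$, and the large constant $C_0$ below are chosen in the proof. A \emph{level-$j$ regression} divides $[0,1]^d$ into cubes of side $2^{-j}h$. In each cube, and for each value of $Z$, it regresses $e_Y$ on the polynomials in $X$ of degree below $s$. Split the sample into four parts of nearly equal size.

\begin{enumerate}
\item From the first part, compute the root-$n$ consistent estimator $\hat\theta$ of Lemma~\ref{lem:theta}.
\item From the second part, compute the level-$0$ regression $\tilde p$. Let $\bar r(w)$ be the Euclidean projection of $G^+(w,\hat\theta)\tilde p(w)$ onto $\M_S$.
\item Apply Theorem~\ref{thm:approx} to $g_{w,\hat\theta}$, with center $\bar r(w)$ and radius $C_0\delta$. Write the resulting polynomial as
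\[
F_w(\bar r(w)+\delta\zeta)=F_w(\bar r(w))+\delta\sum_{m=1}^KA_{w,m}[\zeta,\dots,\zeta],
\]
where $A_{w,m}$ is a symmetric $m$-linear form.\footnote{The constants in Proposition~\ref{prop:regret} and Theorem~\ref{thm:approx} scale with the norm of $g$, which is bounded uniformly in $(w,\theta)$. For measurability, always choose the admissible polynomial with the shortest coefficient vector.}
\item Divide the third part into $K$ folds of nearly equal size. Let $\hat p_{l,j}$ be the level-$j$ regression in fold $l$, and set $R_{l,j}=\{G^+(w,\hat\theta)\hat p_{l,j}(w)-\bar r(w)\}/\delta$. Form the following polynomials in an auxiliary variable $t$:
\[
R_l(t)=R_{l,0}+\sum_{j=1}^Nt^j(R_{l,j}-R_{l,j-1}),\qquad U_w(t)=\sum_{m=1}^KA_{w,m}[R_1(t),\dots,R_m(t)] .
\]
Let $[U_w]_N$ be the sum of the coefficients of $t^0,\dots,t^N$ in $U_w$.
\item Let $\hat\Psi^+$ be the average of $\hat\phi(W_i)$ over the fourth part, where $\hat\phi(w)=F_w(\bar r(w))+\delta[U_w]_N$.
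\end{enumerate}

Using level $0$ alone would leave a bias of order $\delta$, and using level $N$ alone would multiply $K$ very noisy factors. Step 4 keeps only the products whose levels sum to at most $N$. This removes the bias while inflating the variance by an arbitrarily small power of $n$.

\subsection{Adaptation and Confidence Intervals}

\begin{corollary}\label{cor:adapt}
Suppose Assumptions~\ref{as:model} and~\ref{as:theta} hold. Given $L$ and $0<s_1<s_2$, a single estimator satisfies Theorem~\ref{thm:main}(ii) for all $s\in[s_1,s_2]$.
\end{corollary}

Call an interval $[a_n,b_n]$ \emph{valid at level $\pi\in(0,1)$} if
\[
\liminf_{n\to\infty}\ \inf_{P\in\cP(s,L)}\ \inf_{\Psi\in[\Psi^-,\Psi^+]}\Pr{}_P(a_n\leq\Psi\leq b_n)\geq\pi .
\]
Its \emph{excess} is $\max\{\Psi^--a_n,\ b_n-\Psi^+\}$.

\begin{corollary}\label{cor:ci}
Suppose Assumptions~\ref{as:model} and~\ref{as:theta} hold. With probability tending to one uniformly over $\cP(s,L)$, the interval $[\hat\Psi^--C\rho_n,\hat\Psi^++C\rho_n]$ contains the identified set and has excess at most $2C\rho_n$. If $\psi$ is not spanned and $L$ is large, then every interval that is valid at level $\pi$ satisfies
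\[
\liminf_{n\to\infty}\sup_{P\in\cP(s,L)}\Pr{}_P(\mathrm{excess}\geq c\rho_n)\geq\pi .
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

In the panel logit models considered here, sharp bounds on a smooth average effect can be estimated uniformly at rate $n^{-1/2}$ over a H\"older class only when they always collapse to a point. Otherwise their minimax rate is \eqref{eq:rate}. A researcher who needs the parametric rate must accept outer bounds or add assumptions, such as the margin condition of Theorem~\ref{thm:margin}.

Our results concern rates at fixed $T$. The constants depend on the model, and the lower bound may be numerically small when the identified set is narrow. The estimator of Section~\ref{sec:estimator} establishes what is attainable and has not been tuned for practice. We do not cover partially identified structural parameters, points where $G$ loses rank, or multidimensional individual effects.

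\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt
Aguirregabiria, V., and J. Carro (2024): ``Identification of Average Marginal Effects in Fixed Effects Dynamic Discrete Choice Models,'' \emph{Review of Economics and Statistics}.

Bonhomme, S. (2012): ``Functional Differencing,'' \emph{Econometrica}, 80.

Botosaru, I., I. Loh, and C. Muris (2026): ``An Adversarial Approach for Models with a Linear-in-Measures Representation: Identification, Computation, and Inference,'' arXiv:2609.32076.

Cai, T. T., and M. Low (2011): ``Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional,'' \emph{Annals of Statistics}, 39.

Chernozhukov, V., I. Fern\'andez-Val, J. Hahn, and W. Newey (2013): ``Average and Quantile Effects in Nonseparable Panel Models,'' \emph{Econometrica}, 81.

Dano, K. (2023): ``Transition Probabilities and Moment Restrictions in Dynamic Fixed Effects Logit Models,'' arXiv:2303.00083.

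Davezies, L., X. D'Haultf{\oe}uille, and L. Laage (2021): ``Identification and Estimation of Average Marginal Effects in Fixed Effects Logit Models,'' arXiv:2105.00879.

Dette, H., and W. Studden (1997): \emph{The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis}, Wiley.

Dobronyi, C., J. Gu, K. Kim, and T. Russell (2026): ``Identification of Dynamic Panel Logit Models with Fixed Effects,'' arXiv:2104.04590, first version 2021.

Dubiner, M. (1995): ``The Theory of Multi-Dimensional Polynomial Approximation,'' \emph{Journal d'Analyse Math\'ematique}, 67.

Glaeser, G. (1963): ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Annales de l'Institut Fourier}, 13.

Han, Y., J. Jiao, and R. Mukherjee (2020): ``On Estimation of $L_r$-Norms in Gaussian White Noise Models,'' \emph{Probability Theory and Related Fields}, 177.

Honor\'e, B., and E. Kyriazidou (2000): ``Panel Data Discrete Choice Models with Lagged Dependent Variables,'' \emph{Econometrica}, 68.

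Honor\'e, B., and E. Tamer (2006): ``Bounds on Parameters in Panel Dynamic Discrete Choice Models,'' \emph{Econometrica}, 74.

Ji, W., L. Lei, and A. Spector (2023): ``Model-Agnostic Covariate-Assisted Inference on Partially Identified Causal Effects,'' arXiv:2310.08115.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): ``On Estimation of the $L_r$ Norm of a Regression Function,'' \emph{Probability Theory and Related Fields}, 113.

Pakel, C., and M. Weidner (2023): ``Bounds on Average Effects in Discrete Choice Panel Data Models,'' arXiv:2309.09299.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008): ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals,'' \emph{IMS Collections}, 2.

Semenova, V. (2023): ``Adaptive Estimation of Intersection Bounds: A Classification Approach,'' arXiv:2303.00982.

Szeg\H{o}, G. (1975): \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society.

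Weyl, H. (1939): \emph{The Classical Groups}, Princeton University Press.
\par\endgroup

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. In Section~\ref{app:geometry} they depend only on the degrees involved. Elsewhere they may depend on the model, $\psi$, $s$, $L$ and $\nu$, but never on $n$ or $P$.

\subsection{The Moment Problem}\label{app:geometry}

The set $\cQ_\ell$ is compact. By duality, $r\in\M_\ell$ if and only if $\ip qr\geq0$ on $\cQ_\ell$, and $r$ is interior if and only if all these inequalities are strict. Let $r^\circ$ be the moment vector of Lebesgue measure, so that $\ip q{r^\circ}=1$ on $\cQ_\ell$. With $\dd=\dd_\ell(r,r')$,
\begin{equation}\label{eq:basic}
|\ip q{r'-r}|\leq2\dd\,\ip qr^{1/2}+\dd^2\qquad(q\in\cQ_\ell).
\end{equation}
By scaling, the same holds up to a constant for nonnegative $q$ with bounded coefficients.

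We use the Markov--Luk\'acs theorem (Szeg\H{o}, 1975, Theorem 1.21.1). It states that a polynomial of degree at most $\ell$ that is nonnegative on $[0,1]$ equals $\omega_1A_1^2+\omega_2A_2^2$, with both terms of degree at most $\ell$. The weights $(\omega_1,\omega_2)$ are $(1,u(1-u))$ for even $\ell$ and $(u,1-u)$ for odd $\ell$.

\begin{lemma}\label{lem:lift}
Let $\ell\geq3$, $(r,y)\in\M_{\ell+1}$ and $r'\in\M_\ell$. There is $y'$ such that $(r',y')\in\M_{\ell+1}$ and $\dd_{\ell+1}((r,y),(r',y'))\leq C\,\dd_\ell(r,r')$.
\end{lemma}

\begin{proof}
We may assume that $r$ and $r'$ are distinct interior points. The general case follows by adding a small multiple of Lebesgue measure to both and passing to a convergent subsequence. Write $\dd=\dd_\ell(r,r')>0$.

\emph{Step 1: the range of the next moment.} Let $\omega$ be one of the two weights for degree $\ell+1$, and define $k\geq1$ by $2k+\deg\omega=\ell+1$. Represent $r$ by a measure $\mu$ with infinite support. Let $\|\cdot\|$ be the norm of $L^2(\omega\,d\mu)$, and let $\pi_0,\dots,\pi_k$ be its monic orthogonal polynomials. They depend only on $r$. Their zeros lie in $[0,1]$, so their coefficients are bounded. Put $\pi=\pi_k$.

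By orthogonality, $\ip{\omega A^2}{(r,y)}\geq0$ for all $A$ of degree at most $k$ if and only if it holds for $A=\pi$. The leading coefficient of $\omega\pi^2$ is $1$ for one weight and $-1$ for the other. Hence the admissible values of $y$ form an interval $[y^-(r),y^+(r)]$. Moreover $y^\pm(r)=l_r^\pm(r)$, where the linear functional $l_r^\pm$ is given, up to sign, by the remaining coefficients of $\omega\pi^2$. Thus $|l_r^\pm|\leq C$.

Let $\pi'$ be the corresponding polynomial for $r'$, and let $A=\pi-\pi'$, which has degree at most $k-1$. Since $\ip{\omega A\pi'}{r'}=\ip{\omega A\pi}r=0$,
\begin{equation}\label{eq:onestep}
|l_r^\pm(r')-y^\pm(r')|=|\ip{\omega\pi^2-\omega\pi'^2}{r'}|=\ip{\omega A^2}{r'}=\ip{\omega A\pi}{r'-r}.
\end{equation}

\emph{Step 2: the quantity \eqref{eq:onestep} is at most $C\dd^2$.} Assume $A\neq0$ and put $\bar A=A/|A|$. We have $\|\pi_j\|\leq\|u\pi_{j-1}\|\leq\|\pi_{j-1}\|$. In the expansion of $\bar A$ in $\pi_0,\dots,\pi_{k-1}$, some coefficient has modulus at least $c$. Therefore $\|\bar A\|\geq c\|\pi_{k-1}\|$.

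The three-term recurrence gives $\pi=(u-a)\pi_{k-1}-b\pi_{k-2}$, with $a\in[0,1]$ and $b=\|\pi_{k-1}\|^2/\|\pi_{k-2}\|^2\leq1$ (and $b=0$ if $k=1$). It follows that
\[
\pi=uB_1+(1-u)B_2,\qquad\deg B_i\leq k-1,\quad|B_i|\leq C,\quad\|B_i\|\leq2\|\pi_{k-1}\|\leq C\|\bar A\| .
\]
By polarization, $4\omega\bar A\pi$ is a signed sum of the four polynomials $\omega u(\bar A\pm B_1)^2$ and $\omega(1-u)(\bar A\pm B_2)^2$. Each is nonnegative, has degree at most $\ell$ and bounded coefficients, and has $\mu$-integral at most $C\|\bar A\|^2$. By \eqref{eq:basic}, \eqref{eq:onestep} and $|A|\leq C$,
\[
\ip{\omega A^2}{r'}\leq C(\dd\|A\|+\dd^2).
\]
Also $\|A\|\leq\ip{\omega A^2}{r'}^{1/2}+C\dd$ by the definition of $\dd$. Together these give $\ip{\omega A^2}{r'}\leq C\dd^2$.

\emph{Step 3: the lift.} We hold the next canonical moment fixed (Dette and Studden, 1997). Choose $t\in[0,1]$ with $y=(1-t)y^-(r)+ty^+(r)$. For interior $\tilde r$, set $y(\tilde r)=(1-t)y^-(\tilde r)+ty^+(\tilde r)$, and take $y'=y(r')$.

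Fix $q^*\in\cQ_{\ell+1}$ and let $f(\tilde r)=\ip{q^*}{(\tilde r,y(\tilde r))}\geq0$. By Steps 1 and 2 there is a linear functional $l$ with $|l|\leq C$ and
\[
|f(\tilde r)-l(\tilde r)|\leq C\,\dd_\ell(r,\tilde r)^2\qquad\text{for all interior }\tilde r .
\]
We now adapt Glaeser's (1963) argument for square roots of nonnegative functions. For $\tau\geq1$ let $r''=r-\tau(r'-r)+3\tau^2\dd^2r^\circ$. By \eqref{eq:basic}, every $q\in\cQ_\ell$ satisfies
\[
(\ip qr^{1/2}-\tau\dd)^2<\ip q{r''}\leq(\ip qr^{1/2}+2\tau\dd)^2 .
\]
So $r''$ is interior and $\dd_\ell(r,r'')\leq2\tau\dd$. Consequently $0\leq f(r'')\leq f(r)-\tau\,l(r'-r)+C\tau^2\dd^2$, and hence
\[
f(r')\leq f(r)+l(r'-r)+C\dd^2\leq f(r)+f(r)/\tau+C\tau\dd^2 .
\]
Taking $\tau=1+f(r)^{1/2}/\dd$ gives $f(r')^{1/2}\leq f(r)^{1/2}+C\dd$. The roles of $r$ and $r'$ can be exchanged, and $q^*$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
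First let $r$ be interior, and let $\lambda$ be a supergradient of $\Phi_g$ at $r$. By homogeneity, $\ip\lambda r=\Phi_g(r)$ and $\ip\lambda{r'}\geq\Phi_g(r')$ on $\M_S$. Taking point masses gives $e:=\lambda-g\geq0$.

By Carath\'eodory's theorem, some optimal measure $\mu$ for $r$ has at most $S+2$ atoms. The function $e$ vanishes at these atoms, and $e'$ vanishes at those in $(0,1)$. Let $q$ be the product of $(u-a)^2$ over the atoms $a\in(0,1)$, times $u$ if $0$ is an atom, times $1-u$ if $1$ is an atom. Its degree $\ell$ is at most $2S+4$. Since $\int q\,d\mu=0$ and $r$ is interior, $\ell\geq S+1$.

Thus $\lambda$ interpolates $g$ at $S+1$ nodes, counted with multiplicity, and Newton's formula gives $|\lambda|\leq C$. Since $e^{(\ell)}=-g^{(\ell)}$, the remainder formula for Hermite interpolation at all $\ell$ nodes gives $0\leq e\leq q$.

Apply Lemma~\ref{lem:lift} successively $\ell-S$ times, starting from $r'$ and using the moments of $\mu$. We obtain a measure $\mu'$ with moments $r'$ up to order $S$, whose moments up to order $\ell$ are within $\dd_\ell$-distance $C\dd_S(r,r')$ of those of $\mu$. Because $\int q\,d\mu=0$ and $\int_0^1q\leq1$,
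\[
\ip\lambda{r'}-\Phi_g(r')\leq\int e\,d\mu'\leq\int q\,d\mu'\leq C\,\dd_S(r,r')^2 .
\]
For $r$ on the boundary, take a limit point of $\lambda_{r+\varepsilon r^\circ}$ as $\varepsilon\downarrow0$, and use continuity of $\dd_S$. Finally, $\Phi_g=\min_r\ip{\lambda_r}\cdot$ on $\M_S$, so $\Phi_g$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The idea is to pass to matrix square roots, where $\dd_S$ is dominated by a Euclidean distance, and to smooth the dual solution there.

\emph{Step 1: square-root coordinates.} Let $H(r)$ be the block-diagonal Hankel matrix of the quadratic form $(A_1,A_2)\mapsto\ip{\omega_1A_1^2+\omega_2A_2^2}r$ for degree $S$. Each $q\in\cQ_S$ satisfies $\ip qr=v^\top H(r)v$ for some $v$ independent of $r$. Here $|v|\leq C$, because $H(r^\circ)$ is positive definite.

Choose $b$ with $\|H(\zeta)\|\leq b|\zeta|$ for all $\zeta$, and set $\Sigma=H(\bar r)+b\delta I$. Let $\Gamma$ be the set of pairs $(\zeta,B)$, with $B$ a square matrix, such that
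\[
|\zeta|\leq1,\qquad r:=\bar r+\delta\zeta\in\M_S,\qquad BB^\top=\Sigma^{-1/2}H(r)\Sigma^{-1/2}.
\]
Since $0\preceq H(r)\preceq\Sigma$, the set $\Gamma$ lies in a cube $[-1,1]^m$, with $m$ depending only on $S$. We claim that any two points of $\Gamma$ satisfy
\begin{equation}\label{eq:euclid}
\dd_S(r,r')^2\leq C\delta\,(|\zeta-\zeta'|^2+\|B-B'\|^2).
\end{equation}
Fix $q$ and its vector $v$. If $v^\top H(\bar r)v\geq2b\delta|v|^2$, then $\ip qr\geq b\delta|v|^2$, so
\[
|\ip qr^{1/2}-\ip q{r'}^{1/2}|\leq|\ip q{r-r'}|/\ip qr^{1/2}\leq(b\delta)^{1/2}|v|\,|\zeta-\zeta'| .
\]
Otherwise $|\Sigma^{1/2}v|^2\leq3b\delta|v|^2$. Since $\ip qr^{1/2}=|B^\top\Sigma^{1/2}v|$, the same difference is then at most $(3b\delta)^{1/2}|v|\,\|B-B'\|$. This proves \eqref{eq:euclid}.

\emph{Step 2: smoothing.} Fix an integer $k\geq1$. For $a\in[-1,1]^m$, let $J(a,\cdot)$ be the law of $(\cos(\arccos a_i+\vartheta_i))_{i\leq m}$, where the $\vartheta_i$ are independent with Jackson's density, proportional to $\{\sin(k\vartheta/2)/\sin(\vartheta/2)\}^4$ on $[-\pi,\pi]$. This density is an even trigonometric polynomial with second moment at most $C/k^2$. Hence $a\mapsto\int f\,dJ(a,\cdot)$ is a polynomial of degree at most $2mk$ for every bounded measurable $f$, and $\int|a-a'|^2J(a,da')\leq C/k^2$.

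Take a finite $(1/k)$-net of $\Gamma$. For $a'$ in the cube, let $\lambda(a')$ be the polynomial that Proposition~\ref{prop:regret} assigns to the net point nearest to $a'$. If $a=(\zeta,B)\in\Gamma$, that net point is within $2|a-a'|+1/k$ of $a$. By the proposition and \eqref{eq:euclid}, the polynomial
\[
\tilde F(\zeta,B)=\int\ip{\lambda(a')}{\bar r+\delta\zeta}\,J((\zeta,B),da')
\]
satisfies $0\leq\tilde F(\zeta,B)-\Phi_g(\bar r+\delta\zeta)\leq C\delta/k^2$ on $\Gamma$.

\emph{Step 3: return to moments.} The set $\Gamma$ is invariant under $B\mapsto BO$ for orthogonal $O$. Averaging $\tilde F(\zeta,BO)$ over Haar measure therefore preserves the error bound. By the first fundamental theorem for the orthogonal group (Weyl, 1939), a polynomial in $B$ with this invariance is a polynomial in $BB^\top$ of at most half the degree. Both $\zeta$ and $BB^\top$ are affine in $r$. So the average is a polynomial $F(r)$ of degree at most $2mk+1$. Take the largest $k$ with $2mk+1\leq K$. If there is none, take $F\equiv\Phi_g(\bar r)$ and use the Lipschitz bound.

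Finally, $\{F(\bar r+\delta\zeta)-F(\bar r)\}/\delta$ is bounded by $C$ on $\{\zeta\in\M_S:|\zeta|\leq1\}$, a set that contains a fixed cube. Expanding in the Chebyshev polynomials of that cube bounds the absolute sum of its coefficients by $C^K$.
\end{proof}

\subsection{Upper Bounds}

\begin{lemma}\label{lem:theta}
Under Assumptions~\ref{as:model} and~\ref{as:theta}, some estimator $\hat\theta\in\Theta$ satisfies $E_P|\hat\theta-\theta|\leq Cn^{-1/2}$ on $\cP(s,L)$.
\end{lemma}

\begin{proof}
We have $(I-\Pi(w,\theta'))p(w)=(\Pi(w,\theta)-\Pi(w,\theta'))p(w)$. This function of $x$ is H\"older continuous with exponent $\min\{s,1\}$ and constant $C|\theta'-\theta|$. By Assumption~\ref{as:theta}, a sufficiently fine fixed partition of $\mathcal W$ into cubes $I_j$ therefore satisfies
\[
\max_j\big|E[(I-\Pi(W,\theta'))e_Y1\{W\in I_j\}]\big|\geq c|\theta'-\theta| .
\]
The left side is zero at $\theta'=\theta$. Let $\hat\theta$ minimize its sample analog. The moment functions are bounded and Lipschitz in $\theta'$, so the expected supremum of the sampling error is at most $Cn^{-1/2}$. The claim follows.
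\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
In this case $\Psi^\pm=E\ip{g_{W,\theta}}{G^+(W,\theta)e_Y}$. The integrand is bounded and Lipschitz in $\theta$, so its sample mean at $\hat\theta$ has error $O_P(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix $\varepsilon>0$ with $1/2-3\varepsilon>s/(2s+d)$.

\emph{Step 1: a good event.} Given $C_1$, if $c_0$ is small then each cube of level $j\leq N$ receives at least $n^c$ observations per fold in expectation. Within a cube, the rescaled covariates have density between $L^{-2}$ and $L^2$. By Chernoff's and Hoeffding's inequalities, with probability $1-O(n^{-1})$ every count is at least half its expectation and every normalized Gram matrix has eigenvalues at least $c$. The regression weights are then at most $C$ divided by the count, and they reproduce polynomials of degree below $s$. So, conditionally on the covariates,
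\begin{equation}\label{eq:levels}
|E\hat p_{l,j}(w)-p(w)|\leq C\delta2^{-js},\qquad E|\hat p_{l,j}(w)-E\hat p_{l,j}(w)|^2\leq\frac{CK2^{jd}}{nh^d}\leq C\delta^22^{jd}.
\end{equation}
Similarly, Hoeffding's inequality for the regression coefficients and a union bound over cubes give $\sup_w|\tilde p-p|\leq C\delta$ with probability $1-O(n^{-1})$. By Lemma~\ref{lem:theta}, $|\hat\theta-\theta|\leq n^{-1/2+\varepsilon}$ with probability $1-O(n^{-\varepsilon})$.

Work on the intersection of these events. Condition on the first two parts of the sample and on the covariates in the third. Since $r(w)\in\M_S$ and projection is nonexpansive, $|\bar r(w)-r(w)|\leq C_0\delta$ for a suitable $C_0$. Neither $C_0$ nor the constants in \eqref{eq:levels} depend on $c_0$ or $C_1$.

\emph{Step 2: bias.} Fix $w$ and put $\zeta=\{G^+(w,\hat\theta)p(w)-\bar r(w)\}/\delta$, so that $|\zeta|\leq C$. Define
\[
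\bar R_l(t)=ER_l(t)+t^{N+1}(\zeta-ER_{l,N}),\qquad\bar U(t)=\sum_{m=1}^KA_{w,m}[\bar R_1(t),\dots,\bar R_m(t)] .
\]
The folds are independent, and the added terms do not affect coefficients of order at most $N$. Hence $E[U_w]_N=[\bar U]_N$. Since $\bar R_l(1)=\zeta$,
\[
F_w(\bar r(w))+\delta\bar U(1)=F_w(\bar r(w)+\delta\zeta).
\]
By \eqref{eq:levels}, the coefficient of $t^j$ in $\bar R_l$ has norm at most $C2^{-js}$. On the complex circle $|t|=2^{s/2}$ we thus have $|\bar R_l(t)|\leq C$ and $|\bar U(t)|\leq C^K$. Cauchy's estimates give
\[
|[\bar U]_N-\bar U(1)|\leq C^K2^{-Ns/2}\leq e^{-K},
\]
where we now fix $C_1$ large enough for the last inequality.

Next, $|\bar r(w)+\delta\zeta-r(w)|\leq C|\hat\theta-\theta|$, and $F_w$ is $C^K$-Lipschitz within distance $C\delta$ of $\bar r(w)$. Replacing $g_{w,\hat\theta}$ by $g_{w,\theta}$ changes $\Phi_g(r(w))$ by at most $C|\hat\theta-\theta|$. Theorem~\ref{thm:approx} therefore yields
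\begin{equation}\label{eq:bias}
|E\hat\phi(w)-\Phi_{g_{w,\theta}}(r(w))|\leq C\delta/K^2+C^Kn^{-1/2+\varepsilon}.
\end{equation}

\emph{Step 3: variance.} On the circle $|t|=2^{-d}$, \eqref{eq:levels} gives $\|R_l(t)\|_{L^2}\leq C\sum_j2^{-jd/2}\leq C$. Independence of the folds gives $\|U_w(t)\|_{L^2}\leq C^K$ there. By Cauchy's formula and Minkowski's inequality,
\[
\|[U_w]_N\|_{L^2}\leq C^K\sum_{j=0}^N2^{jd}\leq C_2^K,
\]
where $C_2$ depends on $C_1$ but not on $c_0$. Enlarge $C_2$ so that it also exceeds the constant in \eqref{eq:bias}. Choose $c_0$ small enough for Step 1 and so that $C_2^K\leq n^\varepsilon$.

The partitions are nested, so the restrictions of $\hat\phi$ to different level-$0$ cubes are conditionally independent. Each such cube has probability at most $Ch^d$. Hence
\[
\mathrm{Var}\Big(\int\hat\phi\,dP_W\Big)\leq Cn^{2\varepsilon}\delta^2h^d\leq Cn^{2\varepsilon-1}\log n .
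\]
Averaging over the fourth part adds a variance of at most $Cn^{2\varepsilon-1}$. By \eqref{eq:bias} and Chebyshev's inequality, with probability $1-O(n^{-\varepsilon})$,
\[
|\hat\Psi^+-\Psi^+|\leq C\delta/K^2+Cn^{-1/2+2\varepsilon}\leq C\rho_n .
\]
The same argument applies to $\hat\Psi^-$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
We use Lepski's method. The constants in the preceding proof, including $\varepsilon$, can be chosen uniformly over $s\in[s_1,s_2]$. Also $\cP(s,L)\subset\cP(s',CL)$ for $s_1\leq s'\leq s$. Take a grid in $[s_1,s_2]$ that starts at $s_1$ and has mesh $1/\log n$. For each grid point $s'$, form the interval $\hat\Psi^+_{s'}\pm C\rho_n(s')$, tuned for $\cP(s',CL)$. Intersect these intervals in increasing order of $s'$, and report a point of the last nonempty intersection.

With probability $1-O(n^{-\varepsilon}\log n)$, all intervals with $s'\leq s$ contain $\Psi^+$. The error is then at most $2C\rho_n(s')$ for the largest such $s'$, and $\rho_n(s')\leq C\rho_n(s)$. Treat $\Psi^-$ in the same way.
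\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}(i)]
Compute $\hat\theta$ and $\bar r$ as before. Let $\lambda_w$ be the polynomial of Proposition~\ref{prop:regret} for $g_{w,\hat\theta}$ at $\bar r(w)$. Let $\hat\Psi^+$ be the mean of $\ip{\lambda_W}{G^+(W,\hat\theta)e_Y}$ over the unused observations. The summands are bounded, so up to $O_P(n^{-1/2})$ the error equals
\[
\int\big\{\ip{\lambda_w}{r(w)}-\Phi_{g_{w,\hat\theta}}(r(w))\big\}\,dP_W(w).
\]
With probability tending to one, $\sup_w|\bar r-r|\leq C_0\delta$. The integrand then lies between $0$ and $C\dd_S(\bar r(w),r(w))^2\leq C\min\{\delta,\delta^2/\sigma(w)\}$. Since $\nu<1$, its integral is at most
\[
C\sum_{j\geq0}\delta2^{-j}P(\sigma(W)\leq2^{j+1}\delta)\leq C\delta^{1+\nu}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}

Suppose that $\psi$ is not spanned. By continuity there are $\theta^0$, $z^0$ and an open set of $x$ on which $g_x:=g_{(z^0,x),\theta^0}$ is not a polynomial of degree at most $S$. Fix a distribution $Q^0$ with $j$ atoms, all in $(0,1)$, where $2j\leq S-1$. The choice $j=1$ is always available. Let $r_x(Q)$ be the moment vector of $dQ/D$ at $(z^0,x,\theta^0)$. For a sign to be chosen, let $\phi_x(Q)=\Phi_{\pm g_x}(r_x(Q))$. This function of $Q$ is concave, and it is Lipschitz in total variation uniformly in $x$.

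For a function $f$ of two variables, write
\[
\Delta_tf=2f(t,t)-f(2t,0)-f(0,2t).
\]

\begin{lemma}\label{lem:kink}
There are a sign, finitely supported distributions $Q_1,Q_2$ on $(0,1)$, a set $\mathcal A\subset[0,1]^d$ of positive measure, and $c_1,t_0>0$ with the following property. For $x\in\mathcal A$ and $0<t\leq t_0$, the function $f_x(a)=\phi_x((1-a_1-a_2)Q^0+a_1Q_1+a_2Q_2)$ satisfies $\Delta_tf_x\geq c_1t$. If $2j\leq S-2$, either sign may be used.
\end{lemma}

\begin{proof}
Fix $x$ in the open set, and let $g$ be $g_x$ or $-g_x$. Let $q_0$ be the product of $(u-a)^2$ over the atoms of $Q^0$. Write $g=g_0+q_0g_1$, where $g_0$ is the Hermite interpolant of degree below $2j$ and $g_1$ is smooth. The vector $r_x(Q^0)$ has a unique representing measure, because $\deg q_0\leq S$. Its dual solutions are therefore exactly the polynomials
\[
\lambda=g_0+q_0\lambda_1,\qquad\deg\lambda_1\leq S-2j,\quad\lambda_1\geq g_1\text{ on }[0,1].
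\]
Let $\Phi'(r)$ be the infimum of $\ip\lambda r$ over these $\lambda$.

By Proposition~\ref{prop:regret}, $\Phi_g$ is the minimum of $\ip\lambda\cdot$ over $\{\lambda\geq g:|\lambda|\leq C'\}$ for every large $C'$. The directional derivative of a minimum of linear functions over a compact set is the minimum over the active ones. Applying this for each $C'$ shows that $\Phi'$ is the directional derivative of $\Phi_g$ at $r_x(Q^0)$, that it is continuous on $\M_S$, and that
\[
\lim_{t\downarrow0}\Delta_tf_x/t=2\big\{\Phi'(r_x(Q_1)+r_x(Q_2))-\Phi'(r_x(Q_1))-\Phi'(r_x(Q_2))\big\}\geq0 .
\]

Suppose this limit is zero for all $Q_1,Q_2$ with finitely many rational atoms in $(0,1)$ and rational weights. By continuity and homogeneity, $\Phi'$ is then linear on $\M_S$. Evaluate it at point masses, and let $\bar g_1$ be the pointwise infimum of the admissible $\lambda_1$. We find that $q_0\bar g_1$ is a polynomial of degree at most $S$. Since $\bar g_1$ is bounded, it agrees off the atoms with a polynomial of degree at most $S-2j$.

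If $S-2j\geq2$, parabolas touching $g_1$ from above show that $\bar g_1=g_1$. Then $g$ is a polynomial of degree at most $S$, a contradiction. If $S-2j=1$, steep lines show that $\bar g_1=g_1$ at $0$ and $1$, so $g_1$ lies below its chord. This can hold for both signs only if $g_1$ is affine, which is again a contradiction.

So each $x$ in the open set satisfies the conclusion for some sign, some rational $Q_1,Q_2$, and some rational $c_1,t_0$. When $2j\leq S-2$ the sign can be prescribed. There are countably many choices, so one of them works on a set of positive measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii), Remark~\ref{rem:local} and Theorem~\ref{thm:margin}(ii)]
Replacing $\psi$ by $-\psi$ if necessary, assume that the sign in Lemma~\ref{lem:kink} is positive. Let $h$ and $\delta$ be as in \eqref{eq:tuning}, and let $k$ be the power of two with $\log n\leq k<2\log n$. The constants $\varepsilon$ and $\varepsilon'$ below are small, and $\varepsilon'$ is chosen after $\varepsilon$.

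\emph{Step 1: a family of distributions.} Let $x^0\in(0,1)^d$ be a Lebesgue density point of $\mathcal A$. Let $I_n$ be a cube centered at $x^0$ whose side is a multiple of $h$, and let $V_n$ be its volume.
\begin{itemize}
\item For Theorem~\ref{thm:main}, let $V_n$ converge to a small positive constant, and put $\eta\equiv0$.
\item For Theorem~\ref{thm:margin}, let $V_n\sim(\varepsilon'\rho_n)^\nu$, and put $\eta(x)=\eta_0|x-x^0|^{d/\nu}$ with $\eta_0>0$ fixed so that $\eta\leq1/2$.
\end{itemize}
In both cases, for large $n$, the set $\mathcal A$ covers a fraction at least $1-2^{-d-1}$ of $I_n$, and $\sup_{I_n}\eta\leq C\varepsilon'\rho_n$. The cube $I_n$ consists of $N_n=V_n/h^d\geq n^c$ cells of side $h$. In the second case this uses $\nu s<d$.

Let $\chi_n$ place on each cell a rescaled copy of a fixed smooth function with values in $[0,1]$, supported inside the cell and equal to one on its central cube of side $h/2$. Let $\theta=\theta^0$, and let $W$ be uniform. The baseline distribution of $u$ is $Q^0_x=(1-\eta(x))Q^0+\eta(x)\,\mathrm{Unif}[0,1]$. Assign a vector $\xi^i\in[0,1]^2$ to each cell $i$. When $Z=z^0$ and $x$ lies in cell $i$, replace the baseline by $Q_x(\xi^i)$, where
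\[
Q_x(\xi)=Q_x^0+\varepsilon\delta\chi_n(x)\{\xi_1(Q_1-Q^0_x)+\xi_2(Q_2-Q^0_x)\}.
\]
Because $\delta=h^s$ and $\eta$ is $s$-H\"older, all the resulting distributions belong to $\cP(s,L)$ for large $L$. In the first case every $Q_w$ is within total variation $2\delta$ of $Q^0$. In the second case $\sigma(w)\geq c\,\eta(x)$, so the margin condition holds for large $L$.

\emph{Step 2: two priors.} Define on $[0,1]^2$ the function
\[
f(\xi)=\frac1{\varepsilon\delta V_n}\int_{I_n}\phi_x(Q_x(\xi))\,dx .
\]
Let $\mathcal E_m(f)$ be its uniform distance from the polynomials of degree at most $m$. Since $\mathcal E_m$ is a seminorm, Theorem~\ref{thm:approx} with radius $C\varepsilon\delta$ gives $\mathcal E_m(f)\leq C/m^2$ for all $m\geq1$.

Let $F_i$ be a best approximation of degree $2^i$. Then $\|F_i-F_{i-1}\|_\infty\leq C4^{-i}$. By Markov's inequality for derivatives of polynomials, the second derivatives of $F_i-F_{i-1}$ are at most $C4^i$. As $F_0$ is affine, the best approximation of degree $k$ has second derivatives at most $Ck^2$. Therefore
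\[
\Delta_tf\leq4\mathcal E_k(f)+Ck^2t^2 .
\]
On the other hand, concavity, Lemma~\ref{lem:kink} and the Lipschitz property of $\phi_x$ give, for $t\leq1/2$ and large $n$,
\[
\Delta_tf\geq2^{-d-1}c_1t-\frac{C\sup_{I_n}\eta}{\varepsilon\delta}\geq2^{-d-1}c_1t-\frac{C\varepsilon'}{\varepsilon k^2}.
\]
Take $t$ to be a small constant times $k^{-2}$, and then take $\varepsilon'/\varepsilon$ small. We obtain $\mathcal E_k(f)\geq c/k^2$.

By the Hahn--Banach and Riesz theorems, there are probability measures $\varpi_0,\varpi_1$ on $[0,1]^2$ that have the same moments up to degree $k$ and satisfy
\[
\int f\,d(\varpi_1-\varpi_0)=2\mathcal E_k(f).
\]
Under prior $b\in\{0,1\}$, draw the $\xi^i$ independently from $\varpi_b$. By \eqref{eq:bounds}, $\Psi^+$ is a constant plus $N_n$ independent terms, each with range at most $C\delta h^d$. Its prior standard deviation is thus at most $C\delta V_nN_n^{-1/2}$. Its two prior means differ by at least $c\varepsilon\delta V_n/k^2$, which is of larger order. So there are numbers $m_n$ such that, with prior probability tending to one,
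\begin{equation}\label{eq:separation}
\Psi^+\leq m_n-c\rho_nV_n\ \text{ under prior }0,\qquad\Psi^+\geq m_n+c\rho_nV_n\ \text{ under prior }1 .
\end{equation}

\emph{Step 3: the priors cannot be distinguished.} Change the prior one cell at a time, holding the vectors of the other cells fixed. Let $P_0$ be the law of an observation $O=(Y,W)$ when the vector of the current cell is zero. When that vector is $\xi$, the density with respect to $P_0$ is $1+v(O)^\top\xi$, where $E_0v=0$ and $E_0|v|^2\leq C\varepsilon^2\delta^2h^d$. The two mixture densities of the sample differ by
\[
\sum_{\mathcal I\subset\{1,\dots,n\}}\ \int\prod_{i\in\mathcal I}v(O_i)^\top\xi\ d(\varpi_1-\varpi_0)(\xi).
\]
The terms with $|\mathcal I|\leq k$ vanish, and distinct terms are orthogonal in $L^2(P_0^n)$. Since $n\delta^2h^d\leq\log n\leq k$, the squared norm of the sum is at most
\[
4\sum_{m>k}\binom nm(C\varepsilon^2\delta^2h^d)^m\leq4\sum_{m>k}(eC\varepsilon^2)^m\leq n^{-4}
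\]
for small $\varepsilon$. There are at most $n$ cells. Hence the two marginal laws of the sample are within total variation $1/n$.

Consider the test that selects prior $1$ when $\hat\Psi^+>m_n$. Its two error probabilities sum to at least $1-1/n$. By \eqref{eq:separation}, an error implies $|\hat\Psi^+-\Psi^+|\geq c\rho_nV_n$, outside an event of vanishing probability. This proves both lower bounds. When $S\geq4$, take $j=1$. Lemma~\ref{lem:kink} then allows either sign, which gives the bound for each endpoint.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
The first claim follows from Theorem~\ref{thm:main}(ii). For the second, validity and \eqref{eq:separation} imply that $b_n\geq m_n$ with probability at least $\pi-o(1)$ under prior $1$. By Step 3 the same holds under prior $0$, where $\Psi^+\leq m_n-c\rho_n$ with probability tending to one.
\end{proof}

\subsection{The Examples}

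\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Write $A=e^\alpha=u/(1-u)$. Multiplication by $(1-u)^S$ maps the polynomials in $A$ of degree at most $S$ bijectively onto those in $u$. Each factor $1+aA$ of the common denominator becomes $1-u+au$, which is positive on $[0,1]$. So for Assumption~\ref{as:model} it suffices to show that the numerators of the likelihoods span the polynomials in $A$ of degree at most $S$. In Example~\ref{ex:static} they are positive multiples of $1,A,\dots,A^T$.

In Example~\ref{ex:ar}, let $a_t(y)=\exp(\beta y+x_t^\top\gamma)$, so that $a_t(0)\neq a_t(1)$. The common denominator is $(1+a_1(y_0)A)\prod_{t=2}^T(1+a_t(0)A)(1+a_t(1)A)$. The numerator for history $y$ is a positive multiple of
\[
A^{y_1+\dots+y_T}\prod_{t=2}^T\big(1+a_t(1-y_{t-1})A\big).
\]
We use induction on $T$, and the case $T=1$ is clear. Summing over $y_T$ and using the induction hypothesis, the span contains every polynomial of degree at most $2T-1$ that vanishes at both $-1/a_T(0)$ and $-1/a_T(1)$.

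Fix $y_{T-1}\in\{0,1\}$. Because $a_t(0)\neq a_t(1)$, we can choose $y_1,\dots,y_{T-2}$ so that no factor of the numerator vanishes at $-1/a_T(y_{T-1})$. This numerator does vanish at the other point. The two values of $y_{T-1}$ thus supply the two remaining dimensions.

For Assumption~\ref{as:theta} in Example~\ref{ex:ar}, we use the identity of Honor\'e and Kyriazidou (2000). When $x_2=x_3$, the probabilities of the first three choices satisfy
\[
p_{10y}(w)=\exp\{(x_1-x_2)^\top\gamma+\beta(y_0-y)\}\,p_{01y}(w),\qquad y\in\{0,1\},
\]
and the identity holds for every $\alpha$. At $\theta'$ it therefore defines a bounded vector in the left null space of $G(w,\theta')$. Apply that vector to the true $p(w)$ and use $p\geq1/L$. This gives
\[
|(I-\Pi(w,\theta'))p(w)|\geq c\,\big|(x_1-x_2)^\top(\gamma'-\gamma)+(\beta'-\beta)(y_0-y)\big| .
\]
The maximum of the right side over $(x_1,x_2,y)$ is at least $c|\theta'-\theta|$. In Example~\ref{ex:static}, use $p_{10}=\exp\{(x_1-x_2)^\top\gamma\}\,p_{01}$ in the same way.
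\end{proof}

\end{document}
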